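# Near-minimax feature screening for ultrahigh-dimensional binary classification via iterated linear projection

Claude

*Autonomous unpublished manuscript*

**Abstract:** Feature screening for linear discriminant analysis should retain every feature that enters Fisher's discriminant direction. Lai, Wang, Song and Zhou proved such a guarantee for sub-Gaussian features, assuming that each active feature has a large marginal score. We replace that assumption by a lower bound on the nonzero discriminant coefficients and a sparse eigenvalue condition, and we require only a moment of order $q>2$ from each feature. We determine, up to powers of $\log n$, the smallest coefficient size at which $s$ active features out of $p$ can be screened into a model of size $s+m\le n$. For sub-Gaussian features it is
$$\sqrt{\frac{\log p}{n}}+\sqrt{\frac{s}{(m+1)n}}+\frac sn .$$
A polynomial-time procedure attains this level. The lower bound applies to all procedures when $p\ge n^2$, $s\ge2$, the coefficient bound is below a small multiple of $s^{-1/2}$, and the constants in the conditions are not too small.

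**Keywords:** ultrahigh-dimensional data; linear projection; feature screening; sure screening property; heavy tails; minimax lower bound

**Mathematics Subject Classification:** 62H30, 62F07, 62C20

## 1. Introduction

When the number of features $p$ far exceeds the sample size $n$, linear discriminant analysis (LDA) is usually preceded by a screening step. Following Fan and Lv [1], this step is called sure if it keeps all relevant features with probability tending to one. For LDA, the relevant features form the support $\mathcal A$ of Fisher's discriminant direction $\beta$. We write $s$ for a bound on $|\mathcal A|$.

Many screening indices examine one feature at a time. Fan and Fan [2] used two-sample $t$-statistics. Mai and Zou [3] and Cui et al. [4] compared distribution functions, which requires no moments. Barut et al. [5] adjusted each feature for a set of features known to be important. Lai et al. [6] derived a score $\omega_k^*$ from Fisher's criterion, given one active feature. Their main theorem assumes that each feature is sub-Gaussian and that $\min_{k\in\mathcal A}\omega_k^*\ge 2cn^{-\kappa}$. Its two error terms vanish for $\log p=n^\xi$ with $\xi<(1-2\kappa)/3$. All these guarantees assume that the index detects every active feature. This can fail even for large coefficients (Example 1 below).

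Joint methods avoid that assumption. Wang [7] proved sure screening for forward regression in linear models, and Cheng et al. [8] added several predictors per step. Mai et al. [9] estimated $\beta$ by penalized least squares. For Gaussian classes, Kolar and Liu [10] showed that this estimator recovers coefficients of the optimal order $\sqrt{\log p/n}$ from $n\gtrsim s\log p$ observations, under an irrepresentable condition and further bounds on the covariance matrix. Without normality, Kuchibhotla et al. [11] bounded least squares errors uniformly over submodels, and Liu et al. [12] and Zhou et al. [13] studied robust gradient methods for heavy-tailed sparse regression. An $\ell_2$ error bound of order $\sqrt{s\log p/n}$, however, only guarantees that coefficients of that order are retained. Verzelen [14] proved limits on dimension reduction in Gaussian regression. To our knowledge, the signal needed to screen $\mathcal A$ has not been determined when tail conditions are imposed only on the individual features, as in [6].

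We determine it, up to powers of $\log n$, under a sparse eigenvalue condition. First, an iterated version of the score of [6] is shown to be sure with no marginal signal or irrepresentable condition and with only $q>2$ moments. For sub-Gaussian features and coefficients of size $n^{-\kappa}$, it covers every $\xi<1-2\kappa$ with a model of size $2s$, provided $s\le n^\sigma$ for some $\sigma<1-\kappa$. Second, for $p\ge n^2$, $s\ge 2$, model sizes up to $n$ and signals below a small multiple of $s^{-1/2}$, no procedure improves on its signal requirement by more than a power of $\log n$. Two of the three terms in this requirement are absent from the Gaussian theory of [10], and they separate screening from exact selection. Third, in a range where the term involving $\log p$ dominates, we remove the logarithmic gap. The exact order for sub-Gaussian features is then $\sqrt{\log(2s)\log p/n}$.

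Section 2 describes the procedure and states the theorems. Section 3 gives examples and Section 4 concludes. The proofs are in the Appendix.

## 2. Iterated linear projection feature screening

Let $(\mathbf X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(\mathbf X,Y)\in\mathbb R^p\times\{-1,1\}$, with $n,p\ge3$. As in [6], assume $E\mathbf X=0$. Let $\Sigma=E(\mathbf X\mathbf X^\top)$ be nonsingular and put $\gamma=E(\mathbf XY)$. The between-class covariance matrix is $\gamma\gamma^\top/\mathrm{Var}(Y)$. Hence Fisher's ratio in a direction $\theta$ is an increasing function of $(\theta^\top\gamma)^2/\theta^\top\Sigma\theta$, and the discriminant direction and the active set are
$$\beta=\Sigma^{-1}\gamma,\qquad \mathcal A=\{k:\beta_k\ne0\}.$$
We write $\|\cdot\|$ for the Euclidean or operator norm, $\|Z\|_q=(E|Z|^q)^{1/q}$, $e_k$ for the $k$th coordinate vector, and $\ell=\log n$.

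### 2.1. Screening method

The vector $\beta$ minimizes $Q(\theta)=E(Y-\mathbf X^\top\theta)^2$. Let $\beta^S$ minimize $Q$ among vectors supported on $S$, and define
$$\omega_k(S)=E\{X_k(Y-\mathbf X^\top\beta^S)\}.$$
The population index of [6] equals
$$\omega_k^*=\frac{\gamma_1(\Sigma_{11}\gamma_k-\Sigma_{k1}\gamma_1)}{\mathrm{Var}(Y)}=\frac{\Sigma_{11}\gamma_1}{\mathrm{Var}(Y)}\,\omega_k(\{1\}).\tag{2.1}$$
We let the set $S$ grow.

The inputs are the sparsity bound $s$, the constant $\Lambda\ge1$ of Condition C3 below, and a set $S_0$ with $|S_0|\le s$, which may be empty. Put
$$T=\lceil3\Lambda^2\ell\rceil,\qquad R=8\lceil40\ell\rceil,\qquad G=\lceil12\log(np)\rceil .$$
Split the sample into $T+1$ equal batches. Cut the first half of each batch into $R$ blocks of equal size $N$, and the second half into $G$ groups of equal size $N'$, discarding remainders. Let $\mathrm{MoM}\{Z\}$ denote the median of the $G$ group averages of $Z$. The *upper quartile* of $R$ numbers is the $(R/4)$th largest.

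**Step 1.** For $t=1,\dots,T$, use batch $t$. Let $\hat\theta_l$ be the least squares fit of $Y$ on the features in $S_{t-1}$ from block $l$, extended by zeros (take the solution of minimum norm). Set
$$\hat g_{kl}=\mathrm{MoM}\{X_k(Y-\mathbf X^\top\hat\theta_l)\},\tag{2.2}$$
and let $\hat\omega_k$ be the upper quartile of $|\hat g_{k1}|,\dots,|\hat g_{kR}|$. Form $S_t$ by adding to $S_{t-1}$ the $s$ outside indices with the largest $\hat\omega_k$, or all of them if fewer remain.

**Step 2.** Compute fits $\hat\theta_1,\dots,\hat\theta_R$ on $S_T$ from the last batch. Let $\hat\beta_k$ be the upper quartile of $|\hat\theta_{1k}|,\dots,|\hat\theta_{Rk}|$, and put
$$\hat{\mathcal A}_d=\{k\in S_T:\ \hat\beta_k\text{ is among the }d\text{ largest}\}.$$

In a few coordinates the error of a fit can be much larger than the signal, so an active feature may look inactive by chance. The upper quartile turns this error into false positives, which can be counted. The use of order statistics of independent fits is related to the HulC intervals of Kuchibhotla et al. [15]. The role of the bias of misspecified least squares in growing dimension is known from [16, 17]. Forward steps in blocks appear in [8], and median-of-means gradients on fresh batches appear in [12, 13].

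We also use a **two-pass version**, with the same $T,R,G$ and the sample divided into thirds.

- On the first third, run Steps 1 and 2. Let $\bar\theta$ be the coordinatewise median of the fits in Step 2, and let $\tilde\theta$ keep its $s$ largest entries in absolute value.
- Cut the second third into $G$ groups and compute $\tilde g_k=\mathrm{MoM}\{X_k(Y-\mathbf X^\top\tilde\theta)\}$.
- On the last third, run Steps 1 and 2 from $S_0=\mathrm{supp}(\tilde\theta)$, replacing (2.2) by
$$\hat g_{kl}=\tilde g_k+\mathrm{MoM}\{X_k\mathbf X^\top(\tilde\theta-\hat\theta_l)\}.\tag{2.3}$$

Formula (2.3) borrows the variance reduction device of Johnson and Zhang [18].

### 2.2. Sure screening property

We use the following conditions, with $q\in(2,\infty]$ and $K,\Lambda\ge1$.

- **C1.** If $q<\infty$, then $\max_k\|X_k\|_q\le K$. If $q=\infty$, then $\max_kE\exp(X_k^2/K^2)\le2$.
- **C2.** $1\le|\mathcal A|\le s$ and $\min_{k\in\mathcal A}|\beta_k|\ge\tau$.
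- **C3.** Every principal submatrix of $\Sigma$ of order at most $D=(T+2)s$ has its eigenvalues in $[1/\Lambda,\Lambda]$.

The case $q=\infty$ of C1 is the tail condition of [6]. Put
$$a=\min\Big\{\frac12,\,1-\frac2q\Big\},\qquad b=\min\Big\{\frac12,\,\frac1{q-2}\Big\}.$$
For an integer $m\ge0$, the number of false positives allowed, let $\bar m=\min\{s,m+1\}$ and
$$\rho_1=s^b\Big(\frac{\log p}{n}\Big)^a,\qquad \rho_2=s^b\Big(\frac{s}{\bar m n}\Big)^a,\qquad \rho_3=\frac{s}{n^{1-2/q}},\qquad \rho=\rho_1+\rho_2+\rho_3 .$$
Finally, let $\lambda=\rho_1$ if $q<\infty$, and $\lambda=\sqrt{\log(2s)\log p/n}$ if $q=\infty$. The constants in the theorems depend only on $q,K,\Lambda$.

**Theorem 1.** *(Sure Screening Property) There is a constant $C_1$ such that, under C1–C3, $\tau\ge C_1\ell^5\rho$ implies*
$$P\big(\mathcal A\subset\hat{\mathcal A}_{|\mathcal A|+m}\big)\ge1-\frac1n .\tag{2.4}$$
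*In particular, the model $\hat{\mathcal A}_{s+m}$ is sure.*

**Theorem 2.** *(Minimum Signal Strength) There is $K_0=K_0(q)$ such that, for $K\ge K_0$ and $\Lambda\ge8$, the following holds with a constant $c_1>0$. Suppose that $n\ge64$, $p\ge n^2$, $s\ge2$, $s+m\le n$, and*
$$s\tau^2\le c_1,\qquad 0<\tau\le c_1\max\{\lambda,\ \rho/\ell\}.$$
*Then for every screening rule $\hat{\mathcal A}$ with $|\hat{\mathcal A}|\le s+m$, there is a distribution satisfying C1–C3 under which $P(\mathcal A\subset\hat{\mathcal A})\le3/4$. Its two classes are equally likely and differ only by a shift.*

**Theorem 3.** *(Exact Order) There are constants $C_2,n_0$ with the following property. Suppose that $n\ge n_0$, $p\ge n^2$, $s\ge2$ and*
$$\ell^5(\rho_2+\rho_3)\le\lambda\le s^{-1/2}\ell^{-8}.\tag{2.5}$$
*Under C1–C3 with $\tau\ge C_2\lambda$, the two-pass version satisfies (2.4). If also $K\ge K_0$, $\Lambda\ge8$ and $s+m\le n$, the critical signal is therefore of exact order $\lambda$.*

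**Remark 1.** Since $\beta^\top\Sigma\beta\le1$, C2 and C3 force $|\mathcal A|\tau^2\le\Lambda$. Up to a constant, the restriction $s\tau^2\le c_1$ thus says that $s$ coefficients of size $\tau$ can exist. The upper bounds use the labels only through $|Y|\le1$. An unknown mean can therefore be removed by using the pair differences $(\mathbf X_i-\mathbf X_j)/\sqrt2$ and $(Y_i-Y_j)/2$.

**Remark 2.** Condition C3 is not assumed in [6], and it is not needed if their signal condition is kept. Let the features have unit variances and bounded fourth moments, and let $\log(np)/n$ be small. Carry out one round from $S_0=\{1\}$ with the whole sample as the batch. Lemmas 1 and 2 with $D=\Lambda=1$, and Hoeffding's inequality for the number of accurate fits, give
$$\max_k\big|\hat\omega_k-|\omega_k(\{1\})|\big|\le C\sqrt{\log(np)/n}$$
with probability at least $1-1/n$. By (2.1), for class probabilities bounded away from zero, thresholding $\hat\omega_k$ is then sure under their signal condition whenever $\log p=o(n^{1-2\kappa})$. This part of the improvement is routine. Theorems 1–3 describe what happens when that condition is removed.

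## 3. Examples

**Example 1 (A hidden feature).** Let $Y$ be a fair sign and $\mathbf X=Y(e_1+e_2)+W$. Here $W$ is centered Gaussian and independent of $Y$, with identity covariance except that $\mathrm{Cov}(W_2,W_3)=1/2$. Then $\beta$ is proportional to $(1,4/3,-2/3,0,\dots,0)^\top$. The active feature $X_3$ is independent of $(X_1,Y)$, so $\omega_3^*=0$ and its indices in [2–4] vanish as well. Theorem 1 recovers $\mathcal A=\{1,2,3\}$ when $\log p=o(n/\ell^{10})$.

**Example 2 (Polynomial scales).** Let $q=\infty$, $\tau=n^{-\kappa}$, $\log p\asymp n^\xi$ and $s\asymp n^\sigma$, where $\xi>0$ and $0<\sigma<2\kappa<1$. Take $K,\Lambda$ as in Theorem 2. For any model size between $2s$ and $n$, including the customary $[n/\log n]$, uniformly sure screening is possible if
$$\xi<1-2\kappa\quad\text{and}\quad\sigma<1-\kappa,$$
and impossible if either inequality is strictly reversed. For model size $s$, the second inequality becomes $\sigma<1-2\kappa$. For model sizes between $2s$ and $n$, (2.5) holds for large $n$ when $\sigma<\min\{(1+\xi)/2,\,1-\xi\}$.

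**Example 3 (Coefficients of equal order).** Let $q=\infty$ and $\tau=cs^{-1/2}$ with $c$ small, in the setting of Theorem 2. Up to powers of $\log n$, the necessary and sufficient sample size is $s\log p+s^{3/2}$ for model sizes between $2s$ and $n$, and $s\log p+s^2$ for model size $s$. Under the Gaussian assumptions of [10], order $s\log p$ suffices for both.

## 4. Conclusions

Under coordinatewise tail conditions and bounded sparse eigenvalues, iterating the linear projection score gives sure screening without a marginal signal assumption. In the range of Theorem 2, its signal requirement is optimal up to a factor of order $(\log n)^6$, and in the range (2.5) the two-pass version is optimal up to a constant. The exact logarithmic factors elsewhere, and the limits for models larger than $n$, remain open. The constants in the procedure were chosen for the proofs, and we have not studied its numerical performance.

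## Appendix: Technical proofs

In Lemmas 1 and 2, C1 holds with $q<\infty$, and $D\ge1$ is any order for which the eigenvalue bounds of C3 hold. The constants $c,C$ in these two lemmas depend only on $\Lambda$. Elsewhere they may depend on $q,K,\Lambda$.

**Lemma 1.** *Let $\theta$ have at most $u$ nonzero entries, $1\le u\le D$. Let $y\in\{0,1\}$, $r=yY-\mathbf X^\top\theta$ and $\nu=\min\{2,q/2\}$. Then*
$$\|X_kr\|_\nu\le CK^{1+2b}u^b(y+\|\theta\|).$$
*With $G$ groups of size $N'$, we have $|\mathrm{MoM}\{X_kr\}-E(X_kr)|\le32\|X_kr\|_\nu\,N'^{-a}$ with probability at least $1-(np)^{-3}$.*

*Proof.* We have $\|r\|_2\le\sqrt\Lambda(y+\|\theta\|)$ and $\|r\|_q\le K\sqrt u(y+\|\theta\|)$. For $q\le4$, use $\|X_kr\|_{q/2}\le K\|r\|_q$. For $q>4$, Hölder's inequality gives
$$\|X_kr\|_2\le K\|r\|_{2q/(q-2)}\le K\|r\|_2^{1-2b}\|r\|_q^{2b}.$$

The von Bahr–Esseen inequality [19] states that $E|\sum Z_i|^\nu\le2\sum E|Z_i|^\nu$ for independent centered $Z_i$ and $1\le\nu\le2$. Since $1-1/\nu=a$, Markov's inequality shows that one group average exceeds the stated error with probability at most $1/8$. By Hoeffding's inequality, half or more do so with probability at most $e^{-G/4}\le(np)^{-3}$. ∎

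The next lemma bounds the least squares error from one side, in any fixed direction, whatever its variance in that direction.

**Lemma 2.** *Fix $S$ with $|S|\le D$. Let $\hat\theta$ be the least squares fit on $S$ from $N$ observations, and put $\delta=\hat\theta-\beta^S$ and $\epsilon=K^2DN^{-1+2/q}$. If $\epsilon\log(2D)\le c$, there is an event $\mathcal E$ with $P(\mathcal E)\ge0.95$ on which*
$$\|\delta\|\le\min\big\{1,\ C\epsilon+CK^2D^b(D/N)^a\big\}.\tag{A.1}$$
*Moreover, for every fixed $v\in\mathbb R^p$,*
$$P\big(\mathcal E\cap\{v^\top\delta\ge-C\|v_S\|\,\epsilon\log(2D)\}\big)\ge0.35.\tag{A.2}$$

*Proof.* Assume $S\ne\emptyset$ and work in $\mathbb R^S$. Put $x=\mathbf X_S$, $r=Y-\mathbf X^\top\beta^S$ and $Z=\|x\||r|$. Then $E(xr)=0$, $Er^2\le1$ and $\|\beta^S\|\le\sqrt\Lambda$. By the Minkowski and Hölder inequalities, both $\|x\|^2$ and $Z$ have $L^{q/2}$ norm at most $CK^2D$, with $C=1$ for $\|x\|^2$.

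Let $I$ be the indicator of $\{\|x\|^2\le100N\epsilon\}$. Markov's inequality gives $P(I=0)\le1/(100N)$. Using Hölder's inequality and $N\epsilon\ge1$, we obtain
$$E\{(\|x\|^2+Z)(1-I)\}\le C\epsilon,\qquad ZI\le CN\epsilon.\tag{A.3}$$
In particular, $\mu=E(xrI)$ satisfies $\|\mu\|\le C\epsilon$.

Put $\psi=N^{-1}\sum_i(x_ir_iI_i-\mu)$ and $\varsigma^2=E(Z^2I)/N$, so that $E\|\psi\|^2\le\varsigma^2$. We claim that
$$\varsigma\le\min\big\{10\sqrt\epsilon,\ C\epsilon+CK^2D^b(D/N)^a\big\}.\tag{A.4}$$
The first bound follows from $Er^2\le1$. For $q\ge4$, the second follows by summing the squared bound of Lemma 1 over $k\in S$. For $q<4$, it follows from
$$E(Z^2I)\le(CN\epsilon)^{2-q/2}(CK^2D)^{q/2}\le CN\epsilon^2 .$$

The matrix Bernstein inequality [20] states that independent centered symmetric matrices $M_i$ of order at most $D$, with $\|M_i\|\le H$ and $\|\sum EM_i^2\|\le V$, satisfy
$$P\Big(\Big\|\sum M_i\Big\|\ge z\Big)\le2D\exp\Big(-\frac{z^2}{2V+2Hz/3}\Big).$$
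Apply it to the centered versions of $x_ix_i^\top I_i/N$, with $H=100\epsilon$ and $V=100\Lambda\epsilon$. Together with (A.3), it gives, with probability at least $0.99$,
$$\Big\|N^{-1}\sum_ix_ix_i^\top I_i-\Sigma_{SS}\Big\|\le C\sqrt{\epsilon\log(2D)}\le\frac1{2\Lambda}.\tag{A.5}$$

Let $\mathcal E$ be the event that (A.5) holds, all $I_i=1$, and $\|\psi\|\le10\varsigma$. Then $P(\mathcal E)\ge0.97$. On $\mathcal E$ the sample Gram matrix $\hat\Sigma$ satisfies $\|\hat\Sigma^{-1}\|\le2\Lambda$, and $\delta=\hat\Sigma^{-1}(\psi+\mu)$. Now (A.4) gives (A.1), and (A.4)–(A.5) give
$$\|\delta-\Sigma_{SS}^{-1}\psi\|\le C\epsilon+C\sqrt{\epsilon\log(2D)}\sqrt\epsilon\le C\epsilon\log(2D).\tag{A.6}$$

By (A.3), $v_S^\top\Sigma_{SS}^{-1}\psi$ is a sum of independent, identically distributed, centered variables bounded by $H'=C\|v_S\|\epsilon$. If its standard deviation is at least $10H'$, the Berry–Esseen theorem (with constant 1) shows that it is nonnegative with probability at least $0.4$. Otherwise, by Chebyshev's inequality, it is at least $-20H'$ with probability at least $3/4$. Intersecting with $\mathcal E$ and using (A.6) proves (A.2). ∎

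Define the excess risk
$$\Delta(S)=Q(\beta^S)-Q(\beta)=(\beta-\beta^S)^\top\Sigma(\beta-\beta^S).$$
It is at most 1 and does not increase as $S$ grows. The next lemma is deterministic.

**Lemma 3.** *Assume C2 and C3. Consider a batch with current set $S$, $|S|\le D-s$, and write $\omega=\omega(S)$ and $\delta_l=\hat\theta_l-\beta^S$. Let $\eta>0$. Suppose that at least $7R/8$ indices $l$ are designated good, and that:*

1. *$\|\delta_l\|\le\sqrt{\bar m}\,\eta/(3\Lambda)$ for every good $l$;*
2. *for each $v\in\{\pm e_k,\pm\Sigma e_k:k\in\mathcal A\}$, at least $R/4$ good $l$ satisfy $v^\top\delta_l\ge-\eta/2$;*
3. *in Step 1, $|\hat g_{kl}-\omega_k+(\Sigma\delta_l)_k|\le\eta/2$ for every $k$ and every good $l$.*

*Let $J$ be the set added in Step 1, and put $\phi=1-1/(3\Lambda^2)$. Then:*

*(a) $\Delta(S\cup J)\le\max\{\phi\Delta(S),\,100\Lambda s\eta^2\}$.*

*(b) If $\tau\ge20\Lambda\eta$, then $\Delta(S\cup J)\le\phi\Delta(S)$.*

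*(c) If $\tau\ge20\Lambda\eta$ and $\mathcal A\subset S$ in Step 2, then $\mathcal A\subset\hat{\mathcal A}_{|\mathcal A|+m}$.*

*Proof.* Put $M=\mathcal A\setminus S$. Since $\omega=\Sigma(\beta-\beta^S)$ vanishes on $S$, we have $\Delta(S)=\beta_M^\top\omega_M$. Also $\Delta(S)\ge\|\beta_M\|^2/\Lambda$ by C3. The Cauchy–Schwarz inequality then gives
$$\|\omega_M\|^2\ge\Delta(S)/\Lambda\ge|M|\tau^2/\Lambda^2.\tag{A.7}$$
Evaluating $Q$ at $\beta^S+\omega_J/\Lambda$ gives $\Delta(S\cup J)\le\Delta(S)-\|\omega_J\|^2/\Lambda$. Hence contraction by $\phi$ follows whenever
$$\|\omega_J\|^2\ge\|\omega_M\|^2/3.\tag{A.8}$$

Hypotheses 2 and 3, with $v=-\mathrm{sgn}(\omega_k)\Sigma e_k$, yield
$$\hat\omega_k\ge|\omega_k|-\eta,\qquad k\in\mathcal A.\tag{A.9}$$
For any $k$, at least $R/8$ good $l$ satisfy $|\hat g_{kl}|\ge\hat\omega_k$. Thus
$$\hat\omega_k\le|\omega_k|+\frac\eta2+\Big\{\frac8R\sum_{l\text{ good}}(\Sigma\delta_l)_k^2\Big\}^{1/2}.$$
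Since $\|(\Sigma\delta_l)_J\|\le\Lambda\|\delta_l\|$, hypothesis 1 gives
$$\|\hat\omega_J\|\le\|\omega_J\|+2\sqrt s\,\eta.\tag{A.10}$$

(a) We may assume $\Delta(S)>100\Lambda s\eta^2$, so that $\|\omega_M\|\ge10\sqrt s\eta$ by (A.7). The choice of $J$ gives $\|\hat\omega_J\|\ge\|\hat\omega_M\|$. By (A.9) and (A.10), $\|\omega_J\|\ge\|\omega_M\|-3\sqrt s\eta\ge0.7\|\omega_M\|$, which implies (A.8).

(b) Let $M'=\{k\in M:|\omega_k|\ge\tau/(2\Lambda)\}$. By (A.7), $\|\omega_{M'}\|^2\ge\frac34\|\omega_M\|^2$. If $M'\subset J$, then (A.8) holds. Otherwise, note that (A.9) gives $\hat\omega_k\ge0.9|\omega_k|\ge9\eta$ on $M'$. Some member of $M'$ was not selected, so $|J|=s$ and $\|\hat\omega_J\|\ge9\sqrt s\eta$. By (A.10),
$$\|\omega_J\|\ge\tfrac79\|\hat\omega_J\|\ge\tfrac79\|\hat\omega_{M'}\|\ge0.7\|\omega_{M'}\|.$$
Since $0.49\cdot\frac34>\frac13$, (A.8) holds again.

(c) Here $\beta^S=\beta$. Hypothesis 2 with $v=\mathrm{sgn}(\beta_k)e_k$ gives $\hat\beta_k\ge\tau-\eta/2>\eta$ on $\mathcal A$. For $k\in S\setminus\mathcal A$, at least $R/8$ good $l$ satisfy $|\delta_{lk}|\ge\hat\beta_k$. Therefore
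$$\sum_{k\in S\setminus\mathcal A}\hat\beta_k^2\le\frac8R\sum_{l\text{ good}}\|\delta_l\|^2\le(m+1)\eta^2,$$
and at most $m$ inactive features have $\hat\beta_k>\eta$. ∎

**Lemma 4.** *Assume C1–C3 and $\ell^5\rho\le c_0$ for a small constant $c_0$. Run Steps 1 and 2, with (2.2) or (2.3), on at least $\lfloor n/3\rfloor$ fresh observations. With probability at least $1-3n^{-2}$, every batch has at least $7R/8$ good indices such that:*

- *hypotheses 1 and 2 of Lemma 3 hold for every $\eta\ge C\ell^5(\rho_2+\rho_3)$, and $\|\delta_l\|\le1$ for good $l$;*
- *each $\mathrm{MoM}\{X_k(yY-\mathbf X^\top\theta)\}$ computed in the batch has error at most $C\ell^3\rho_1(y+\|\theta\|)$.*

*Proof.* The assumption gives $s\le n$ and $n\ge c_0^{-1}\ell^5\log p$. Hence
$$R(T+1)\le n,\qquad N\ge\frac{cn}{\ell^2},\qquad N'\ge\frac{cn}{\ell^2\log p},\qquad D\le Cs\ell .$$
If $q=\infty$, then $\|X_k\|_{q'}\le K\sqrt{q'}$ for all $q'\ge2$. In that case we apply Lemmas 1 and 2 with $q'=4+\ell$. This replaces $K^2$ by at most $C\ell$, while $D^{1/(q'-2)}$ and $N^{2/q'}$ are bounded. For every $q$, the quantities in those lemmas therefore satisfy
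$$\epsilon\log(2D)\le C\ell^5\rho_3,\qquad K^2D^b(D/N)^a\le C\ell^3\sqrt{\bar m}\,\rho_2,\qquad K^2D^bN'^{-a}\le C\ell^3\rho_1 .$$
In particular, Lemma 2 applies when $c_0$ is small.

Condition on all data used before the current batch, so that $S$ is fixed and the $R$ fits are independent. Call $l$ good if $\mathcal E$ occurs in block $l$. By Hoeffding's inequality, more than $R/8$ indices fail to be good with probability at most $\exp(-2\cdot0.075^2R)\le n^{-3}$.

Each of the at most $4s$ vectors in hypothesis 2 has $\|v_S\|\le\Lambda$. By (A.2) and Hoeffding's inequality, that hypothesis fails with probability at most $4s\exp(-0.02R)\le4n^{-5}$. Hypothesis 1 and the bound $\|\delta_l\|\le1$ follow from (A.1).

Now condition also on the fits. By Lemma 1, the last assertion fails with probability at most $pR(np)^{-3}$. Summing these probabilities over the $T+1$ batches proves the lemma. ∎

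The last lemma supplies the distributions for the lower bound. They are Gaussian, except on an event on which many features move together.

**Lemma 5.** *Let $1\le u<s$, $S=\{1,\dots,u\}$, $f_0=u^{-1/2}\sum_{j\in S}e_j$, $0<\pi\le1/2$ and $0<w\le1/4$. Take independent variables as follows: a fair sign $Y$; $U\sim\mathrm{Bernoulli}(\pi)$; $W\sim N(0,\Gamma)$ with $\Gamma$ nonsingular and $\Gamma_{kk}\le2$; and a symmetric random vector $V$ with entries bounded by $4/\sqrt u$. Set*
$$\mathbf X=Yf_0+(1-U)W+U\sqrt{w/\pi}\,V,\qquad B^2=\frac{w}{\pi u}.$$
*Then $\gamma=f_0$ and $\Sigma=f_0f_0^\top+(1-\pi)\Gamma+wE(VV^\top)$.*

*(a) C1 holds with a constant $K_0(q)$ if $\pi B^q\le1$ for $q<\infty$, or if $\pi(\exp(B^2)-1)\le1$ for $q=\infty$.*

*(b) Suppose that $32\tau\sqrt s\le1$ and that the principal submatrices of $\Sigma$ of order at most $D$ have eigenvalues in $[1/8,8]$. Let $z\perp f_0$ satisfy $\|z\|\le1$ and $\Sigma(f_0-z)\in\mathbb Rf_0$. Suppose that $|z_j|\le1/(2\sqrt u)$ on $S$, that $|z_k|\ge16\tau$ on a set $H\subset S^c$ of size $s-u$, and that $z$ vanishes elsewhere. Then C2 holds with $\mathcal A=S\cup H$.*

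*Proof.* The formulas for $\gamma$ and $\Sigma$ follow from independence and symmetry. For (a), apply the triangle inequality in $L^q$, or in the sub-Gaussian Orlicz norm, to $|X_k|\le1+|W_k|+4BU$. The hypothesis says that $BU$ has norm at most 1.

For (b), write $\Sigma(f_0-z)=\alpha f_0$. Then $\alpha=(f_0-z)^\top\Sigma(f_0-z)\in(0,16]$ and $\beta=(f_0-z)/\alpha$. ∎

**Proof of Theorem 1.** We have $C_1\ell^5\rho\le\tau\le\|\beta\|\le\sqrt\Lambda$, so Lemma 4 applies when $C_1$ is large. On its event, good fits satisfy $\|\hat\theta_l\|\le1+\sqrt\Lambda$. The expectation estimated by (2.2) is $\omega_k-(\Sigma\delta_l)_k$. Thus all hypotheses of Lemma 3 hold in every batch with $\eta=C\ell^5\rho$, and $\tau\ge20\Lambda\eta$ when $C_1$ is large. Lemma 3(b) gives
$$\Delta(S_T)\le\phi^T\le1/n .$$
If $\mathcal A\not\subset S_T$, then (A.7) and $\rho\ge n^{-1/2}$ would give $\Delta(S_T)\ge\tau^2/\Lambda>1/n$. So $\mathcal A\subset S_T$, and Lemma 3(c) proves (2.4). ∎

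**Proof of Theorem 2.** We have $\rho_1\le\lambda$. Also $\rho_2\le\rho_3$ if $q<4$, $\rho_2\le2\rho_1$ if $4(m+1)>s$, and $\rho_3\le2\rho_1$ if $s=2$. Hence one of the three cases below occurs. We use Lemma 5 in each, with $c_1$ sufficiently small.

In Cases I and II, $V$ is built from signs $\zeta_0,\zeta_1,\dots$. Let $P_0$ be the law of the sample when the signs are independent and fair. Let $P_k$ be its law when their distribution is reweighted by $1+h\zeta_0\zeta_k$, where $0<h\le1$. Then $E(\zeta_0\zeta_k)=h$, and all other pairs remain uncorrelated. For one observation together with its latent variables, the likelihood ratio is $1+hU\zeta_0\zeta_k$, whose second moment is $1+\pi h^2$. By the Cauchy–Schwarz inequality, every event $F$ satisfies
$$P_k(F)\le\{\exp(n\pi h^2)P_0(F)\}^{1/2}.\tag{A.11}$$
When $q\ge4$, both cases use
$$w=\frac14,\qquad \pi=\frac1{4uB^2},\qquad B=\begin{cases}u^b,&q<\infty,\\ \sqrt{\log(1+u)},&q=\infty.\end{cases}\tag{A.12}$$
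These values satisfy $\pi\le1/2$ and the condition of Lemma 5(a).

*Case I: $\tau\le6c_1\lambda$.* Take $u=s-1$, $\Gamma=I_p$ and $V=\zeta_0f_0+u^{-1/2}\sum_{j\notin S}\zeta_je_j$. Under $P_k$, $k\notin S$,
$$E(VV^\top)=f_0f_0^\top+u^{-1}\sum_{j\notin S}e_je_j^\top+hu^{-1/2}(f_0e_k^\top+e_kf_0^\top).$$
The spectrum of $\Sigma$ lies in $[1/2,3]$, and $\Sigma(f_0-z)\in\mathbb Rf_0$ for
$$z=\frac{whu^{-1/2}}{1-\pi+w/u}\,e_k .$$
The denominator lies in $[1/2,5/4]$. So Lemma 5(b) applies with $H=\{k\}$ if $wh=20\tau\sqrt u$.

For $q\ge4$, use (A.12) and $h=80\tau\sqrt u\le1$. Then $n\pi h^2=1600n\tau^2/B^2$. For $q<4$, take $h=1$, $w=20\tau\sqrt u\le1/4$ and $\pi=(w/u)^{1/a}$. Then $\pi B^q=1$ and $n\pi h^2=n(20\tau/\sqrt u)^{1/a}$. In both situations $n\pi h^2\le\frac14\log p$.

Since $|\hat{\mathcal A}|\le n$, some $k\notin S$ has $P_0(k\in\hat{\mathcal A})\le n/(p-u)\le2p^{-1/2}$. By (A.11) and $p\ge4096$,
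$$P_k(k\in\hat{\mathcal A})\le(2p^{-1/4})^{1/2}\le1/2 .$$

*Case II: $q\ge4$, $4(m+1)\le s$ and $\tau\le3c_1\rho_2$.* Take $u=s-m-1\ge3s/4$, so $u\ge3$. Let $f_1,f_2$ be the first two nonconstant discrete cosine vectors on $S$. Then $f_0,f_1,f_2$ are orthonormal, with entries bounded by $\sqrt{2/u}$. Choose disjoint sets $H_1,H_2\subset S^c$ of size $m+1$, and put $g_i=(m+1)^{-1/2}\sum_{k\in H_i}e_k$. Use (A.12) and
$$\Gamma=I_p+\frac12\sum_{i=1}^2(f_ig_i^\top+g_if_i^\top),\qquad V=\sum_{i=0}^2\zeta_if_i,\qquad h=128\tau\sqrt{m+1}\le\frac12 .$$
Under $P_i$, $i=1,2$, the spectrum of $\Sigma$ lies in $[1/4,3]$, and
$$\Sigma f_0=(2-\pi+w)f_0+whf_i,\qquad \Sigma(f_i-g_i/2)=\{\tfrac34(1-\pi)+w\}f_i+whf_0 .$$
Thus Lemma 5(b) applies with $H=H_i$ and
$$z=x(f_i-g_i/2),\qquad x=\frac{wh}{\frac34(1-\pi)+w}\in\Big[\frac h4,\frac{2h}5\Big].$$

The set $S\cup H_1\cup H_2$ has $s+m+1$ elements, so the events $F_i=\{S\cup H_i\subset\hat{\mathcal A}\}$ are disjoint. One of them has $P_0(F_i)\le1/2$. Moreover,
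$$n\pi h^2\le\frac{Cn(m+1)\tau^2}{uB^2}\le Cc_1^2\le\log\frac98 .$$
By (A.11), $P_i(F_i)\le3/4$.

*Case III: $s\ge3$ and $\tau\le3c_1\rho_3/\ell$.* Take $u=s-1$ and a set $J\subset S^c$ of size $4(s+m)$. Put $u'=\lfloor u/2\rfloor$. For $j\in J$, draw independent uniform sign vectors $\sigma_j\in\{-1,1\}^{u'}$, and let $f_j=(\sigma_j,-\sigma_j,0,\dots,0)/\sqrt{2u'}$. These are unit vectors supported on $S$ and orthogonal to $f_0$, with entries bounded by $\sqrt{2/u}$.

With positive probability,
$$|f_j^\top f_k|\le C\sqrt{\ell/u}\quad(j\ne k),\qquad \Big\|\sum_{j\in J}v_jf_j\Big\|\le C\ell\|v\|\quad\text{for all $D$-sparse }v.\tag{A.13}$$
The first bound follows from Hoeffding's inequality and a union bound. For the second, a $u'\times d$ matrix of independent signs has norm at most $C(\sqrt{u'}+\sqrt d+t)$ with probability at least $1-2e^{-t^2}$ [21, Theorem 4.4.5]. Take $d=\min\{D,|J|\}$ and $t=C\sqrt{D\ell}$, sum over at most $(4n)^D$ column sets, and use $D\le Cu'\ell$.

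Fix vectors satisfying (A.13). Let $\vartheta=c/\ell\le1$ with $c$ small, and define
$$\Phi=I_p+\vartheta\sum_{j\in J}e_jf_j^\top,\qquad \Gamma=\Phi\Phi^\top,\qquad \pi=\frac1{4n},\qquad w=\frac{32\tau}\vartheta .$$
The matrix $\Phi$ is invertible, $\Phi f_0=\Phi^\top f_0=f_0$, and $\Gamma_{kk}\le2$. By (A.13), $\|\Phi^\top v-v\|\le\|v\|/2$ for $D$-sparse $v$.

Multiplying $\tau^2\le c_1/s$ by $\tau\le3c_1\rho_3$ gives $\tau^3\le3c_1^2n^{-1+2/q}$. Hence $w\le1/12$ for small $c_1$. The bound $\tau\le3c_1\rho_3/\ell$ also gives $w\le u\pi^{1-2/q}$. Thus $B\le\pi^{-1/q}$, and the condition of Lemma 5(a) holds.

For $k\in J$, let $P_k$ now be the law of the sample with
$$V=\zeta_0\Phi(f_0+y),\qquad y=f_k-\vartheta e_k,$$
where $\zeta_0$ is a fair sign. The vector $\Phi(f_0+y)$ agrees with $f_0+f_k$ on $S$, equals $\vartheta f_j^\top f_k$ at $j\in J\setminus\{k\}$, and vanishes elsewhere. Its entries are therefore bounded by $4/\sqrt u$. We have $\Sigma=\Phi\Psi\Phi^\top$, where
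$$\Psi=f_0f_0^\top+(1-\pi)I_p+w(f_0+y)(f_0+y)^\top$$
has spectrum in $[1/2,3]$. So the principal submatrices of $\Sigma$ of order at most $D$ have eigenvalues in $[1/8,8]$. Put
$$x=\frac{w}{1-\pi+w\|y\|^2}\in\Big[\frac w2,2w\Big],\qquad z=x\{(1+\vartheta^2)f_k-\vartheta e_k\}.$$
Direct calculation gives $\Phi^\top z=xy$ and $\Psi(f_0-xy)\in\mathbb Rf_0$, so $\Sigma(f_0-z)\in\mathbb Rf_0$. Since $x\le1/6$ and $x\vartheta\ge16\tau$, Lemma 5(b) applies with $H=\{k\}$.

Let $P_*$ be the law of a sample from $\mathbf X=Yf_0+W$, which does not depend on $k$. Some $k\in J$ satisfies $P_*(k\notin\hat{\mathcal A})\ge3/4$. Under $P_k$, all $U_i$ vanish with probability at least $3/4$, and conditionally on this the sample has law $P_*$. Hence $P_k(k\notin\hat{\mathcal A})\ge9/16$. ∎

**Proof of Theorem 3.** By (2.5), $\rho\le2\lambda\le2\ell^{-8}$, so Lemma 4 applies to both passes for large $n$.

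In the first pass, the hypotheses of Lemma 3 hold with $\eta_1=C\ell^5\lambda\ge n^{-1/2}$, as in the proof of Theorem 1. Part (a) gives $\Delta(S_T)\le100\Lambda s\eta_1^2$. For each $k$, at least $3R/8$ good fits in Step 2 satisfy $|\delta_{lk}|\ge|\bar\theta_k-\beta_k^{S_T}|$. Summing squares gives $\|\bar\theta-\beta^{S_T}\|\le\sqrt s\eta_1$. Since $\tilde\theta$ is a best $s$-sparse approximation of $\bar\theta$,
$$\|\tilde\theta-\beta\|\le2\|\bar\theta-\beta\|\le C\sqrt s\,\eta_1\le C\ell^{-3}.$$

Condition on the first pass, and apply Lemma 1 to the second third with $u=s$. The groups have size at least $cn/\log p$. If $q=\infty$, use the moment order $q'=4+\log s$, for which
$$(K\sqrt{q'})^{1+2/(q'-2)}s^{1/(q'-2)}\le C\sqrt{\log(2s)} .$$
For every $q$, with probability at least $1-n^{-2}$, all the $\tilde g_k$ are within $C\lambda$ of their target expectations.

In the second pass, every current set $S$ contains $\mathrm{supp}(\tilde\theta)$. Hence
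$$\Delta(S)\le Q(\tilde\theta)-Q(\beta)\le C\ell^{-6},$$
and $\|\beta^S-\beta\|\le C\ell^{-3}$. By Lemma 4 and (2.5), hypotheses 1 and 2 of Lemma 3 hold with $\eta=C\lambda$. In particular, good fits have $\|\delta_l\|\le C\sqrt s\lambda\le C\ell^{-8}$, so $\|\tilde\theta-\hat\theta_l\|\le C\ell^{-3}$.

By Lemma 4 with $y=0$, the second term of (2.3) has error at most $C\ell^3\rho_1\cdot\ell^{-3}\le C\lambda$. The targets of the two terms in (2.3) add up to $\omega_k-(\Sigma\delta_l)_k$. So hypothesis 3 also holds with $\eta=C\lambda$, after increasing $C$.

For large $C_2$, Lemma 3(b) and (c) now give $\mathcal A\subset\hat{\mathcal A}_{|\mathcal A|+m}$, exactly as in the proof of Theorem 1. The total failure probability is at most $7n^{-2}\le1/n$.

Finally, (2.5) gives $s(c_1\lambda)^2\le c_1$ when $c_1\le1$. Theorem 2 therefore applies with $\tau=c_1\lambda$ and proves the last assertion. ∎
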